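# Exact Limits of Information Source Detection under Decaying Diffusion Rates on Sparse Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Woo and Choi studied source detection on regular trees when the diffusion rate decays with the distance from the source. They left Erdős–Rényi graphs and power-law decay open. We determine the optimal detection probability on the giant component $\mathcal C$ of $G(n,c/n)$, for fixed $c>1$, a uniformly random source and known rates. Once the number $N$ of infected nodes tends to infinity, no non-increasing rate profile allows a detection probability above an explicit constant $\beta(c)<1$, even if the elapsed time is revealed. Under exponential decay, the optimum tends to $\beta(c)$ with the elapsed time and to $1-\mu<\beta(c)$ without it, where $\mu<1$ solves $\mu e^{-\mu}=ce^{-c}$. This holds when $N\to\infty$ and many more than $\log n$ nodes of $\mathcal C$ remain uninfected. When only $o(\log n)$ remain, the optimum tends to zero. Finally, power-law decay attains $\beta(c)$ without the elapsed time, for $n^\gamma\le N\le(1-\gamma)|\mathcal C|$ with any fixed $\gamma\in(0,1)$.

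**Keywords:** information source detection; decaying diffusion rate; Erdős–Rényi graph; 2-core; lower bound

## 1. Introduction

A rumor or a virus is often noticed only after it has spread, and its origin must then be inferred from one snapshot. With a homogeneous diffusion rate, the limiting detection probability on regular trees is below 31% [2,3]. Woo and Choi [1] let the rate decay with the distance from the source, and found that the probability can tend to one. Their simulations also show a gain on sparse Erdős–Rényi (ER) graphs. They asked for an analysis of those graphs, and reported that power-law decay had resisted analysis.

We determine how large the gain can be. We work on the giant component of $G(n,c/n)$ with fixed $c>1$, a uniform source and known rates. Our contributions are as follows.

- First, we prove a lower bound on the error for all estimators and all non-increasing profiles. As $N\to\infty$, the detection probability is at most $\beta(c)+o(1)$.
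- Second, we find the exact optimum for every exponential decay. It is $1-\mu$ from the snapshot alone and $\beta(c)$ with the elapsed time, provided that $N\to\infty$ and $\gg\log n$ nodes of the giant remain uninfected.
- Third, we show that the order $\log n$ is sharp. Under exponential decay, every estimator fails when $o(\log n)$ nodes of the giant remain uninfected.
- Finally, we show that every power-law decay attains $\beta(c)$ from the snapshot alone, when $N$ lies between a fixed power of $n$ and a fixed fraction of the giant.

The trees hanging from the 2-core are the obstacle to detection, and they are also our main tool. Each acts as an independent sensor of its distance from the source. This lets us treat snapshots with many cycles without evaluating the likelihood.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the results and Section 5 proves them. Sections 6–8 give numerical values, a discussion and conclusions. The lemmas are proved in Appendix A.

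## 2. Related Work

We group earlier work into three categories.

(i) **Source estimation on trees.** Shah and Zaman [2,3] introduced and analyzed the rumor center. Confidence sets for the root of a growing tree are studied in [4,5]. The closest work is [1], whose model we use; our proofs do not depend on its results. Growth with depth-dependent rates also appears in Aldous and Shields [6] and in depth-weighted trees [7].

(ii) **Source estimation on ER graphs.** For homogeneous spreading, [3] gives a positive detection probability while the infected region is tree-like. Zhu and Ying [8] treat the independent cascade with average degree at least of order $\log n$. They prove recovery up to about two thirds of a saturation time, and impossibility once all nodes are infected. Ódor and Thiran [9] locate a source by exact distance queries. These works do not consider decaying rates.

(iii) **Tools.** We use the description of the giant by Ding, Lubetzky and Peres [10], and its stability under cuts, due to Luczak and McDiarmid [11]. The role of deep pendant trees at extreme distances is known from work on the diameter [12]. Counts of small subtrees were used in [13] to distinguish seeds of growing trees.

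To our knowledge, the optimal detection probability under decaying rates has not been determined on ER graphs before.

## 3. Model and Estimator

Let $G\sim G(n,c/n)$ with fixed $c>1$. Let $\mathcal C$ be its giant component and $K$ the 2-core of $\mathcal C$. Write $d$ for graph distance, $B(x,r)$ for balls, and $B_K(x,r)=B(x,r)\cap K$.

Each $y\in K$ is the root of a pendant tree $Q_y$, which may be the single node $y$. For $x\in Q_y$, put $\pi(x)=y$ and $\delta(x)=d(x,y)$. A *class* is a maximal set of nodes with the same pair $(\pi,\delta)$.

The source $v^*$ is uniform on $\mathcal C$. An infected node $i$ infects a neighbor $j$ after time $E_{ij}/\lambda_{d(v^*,i)}$, where the $E_{ij}$ are independent standard exponentials. We normalize $\lambda_0=1$. Let $T^*(x)$ be the infection time of $x$. The snapshot $G_N$ is the set of the first $N$ infected nodes, and $t_N$ is the time at which it is reached.

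**Maximum Likelihood Estimator.** Estimators know $G$ and $(\lambda_h)$. Conditionally on $G$, let $P_N$ be the largest detection probability based on $G_N$, and $P_N^+$ the largest based on $(G_N,t_N)$. The prior is uniform, so the corresponding MLEs attain these values.

Let $\mu\in(0,1)$ solve $\mu e^{-\mu}=ce^{-c}$, and define

$$\sigma_0=1,\qquad \sigma_{k+1}=1-e^{-\mu\sigma_k},\qquad \beta(c)=(1-\mu)\sum_{k\ge0}\sigma_k. \tag{1}$$

Here $\sigma_k$ is the probability that a Poisson($\mu$) Galton–Watson tree has height at least $k$. The first and second moment methods give $(1-\mu)\mu^k\le\sigma_k<\mu^k$ for $k\ge1$. Hence $1-\mu<\beta(c)<1$.

We write "whp" for "with probability tending to one".

**Lemma 1** ([10, Theorem 1]). *There is a random graph $\tilde{\mathcal C}$, obtained from a random 2-core by attaching independent Poisson($\mu$) Galton–Watson trees to all its nodes, such that $P(\tilde{\mathcal C}\in\mathcal A)\to0$ implies $P(\mathcal C\in\mathcal A)\to0$ for all sets of graphs $\mathcal A=\mathcal A_n$.*

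**Lemma 2.** *The following hold whp.*

- *(F1) $|\mathcal C|=(1-\mu/c+o(1))n$ and $|K|=(1-\mu+o(1))|\mathcal C|$. There are $(\beta(c)+o(1))|\mathcal C|$ classes and at most $cn$ edges. Also $\sum_y|Q_y|^2=O(n)$ and $\max_y|Q_y|=O(\log n)$.*
- *(F2) $|B(x,j)|\le c^j\log^2n$ for all $x$ and $j$.*
- *(F3) For fixed $\eta>0$, every set of at least $\eta n$ nodes of $\mathcal C$ is within distance $j(\eta)$ of all but $\eta n$ nodes of $\mathcal C$. Here $j(\eta)$ does not depend on $n$.*

## 4. Main Results

Throughout, $\omega=\omega_n$ is any sequence tending to infinity. Limits are in probability over $G$.

### 4.1. A Bound for All Decay Profiles

**Theorem 1.** *Uniformly over all positive non-increasing profiles and all $N\ge\omega$,*
$$P_N^+\le\beta(c)+o_P(1).$$
*If $\lambda_h=p^{-h}$ with $p>1$, then also $P_N\le1-\mu+o_P(1)$, uniformly over $N\ge\omega$.*

The first bound holds even for a profile tuned to the graph.

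### 4.2. Exponential Decay

**Theorem 2.** *Fix $p>1$ and let $\lambda_h=p^{-h}$. Uniformly over $\omega\le N\le|\mathcal C|-\omega\log n$,*
$$P_N\to1-\mu\qquad\text{and}\qquad P_N^+\to\beta(c).$$

Neither limit depends on $p$. Thus an arbitrarily mild fixed exponential decay is asymptotically as good as a strong one. The next result shows that the upper end of the range has the right order.

**Theorem 3.** *Fix $p>1$ and let $\lambda_h=p^{-h}$. Uniformly over $N\ge|\mathcal C|-(\log n)/\omega$, we have $P_N^+\to0$.*

### 4.3. Power-Law Decay

**Theorem 4.** *Fix $\alpha>0$ and $\gamma\in(0,1)$, and let $\lambda_h=(h+1)^{-\alpha}$. Uniformly over $n^\gamma\le N\le(1-\gamma)|\mathcal C|$, we have $P_N\to\beta(c)$.*

If $p\ge2^\alpha$, then $p^{-h}\le(h+1)^{-\alpha}$ for all $h$. The smaller rates nevertheless give the smaller limit of $P_N$. So the monotonicity asserted for regular trees in [1, Lemma 5] does not extend to ER graphs.

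## 5. Proof of Results

Write $v=\pi(v^*)$, $\delta=\delta(v^*)$ and $L=\lfloor\log_cn\rfloor$. Decreasing $\omega$ strengthens each statement, so we assume $\omega\le\log n$.

### 5.1. Proof of Theorem 1

Put $H=2|Q_v|$, and let $s$ be the sum of the $E_{ij}$ over the directed edges of $Q_v$. Both are tight. The tree $Q_v$ is fully infected by time $s/\lambda_H$.

Edges whose tail is at distance at least $H$ from $v^*$ have rate at most $\lambda_H$. So every node infected by time $s/\lambda_H$ is reached from $B(v^*,H)$ by a path with $\sum E_{ij}\le s$. Let $\nu$ be the number of nodes so reachable. It does not depend on the profile.

For fixed $H,s$ and a fixed starting node of $G$, counting self-avoiding paths bounds the mean of this number by
$$\sum_{k<H}c^k+\sum_{j\ge0}c^{H+j}\frac{s^j}{j!}<\infty.$$
Hence $\nu$ is tight, and $P(\nu\ge\omega\mid G)=o_P(1)$.

Consider the modified observation that consists of $Q_v$, the first $N-|Q_v|$ nodes infected outside $Q_v$, and the last of their infection times. It equals $(G_N,t_N)$ when $N>\nu$.

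Its law depends only on the class of $v^*$. Indeed, $T^*(v)$ is distributed as $\sum_{j<\delta}E_j/\lambda_j$, and the rates outside $Q_v$ are $\lambda_{\delta+d(v,\cdot)}$. For such an observation, the success probabilities of any estimator sum to at most one over each class. Therefore
$$P_N^+\le\frac{\#\text{classes}}{|\mathcal C|}+P(\nu\ge\omega\mid G).$$

If $\lambda_h=p^{-h}$, changing $\delta$ multiplies all outside rates by one constant. The law of the order of infections outside $Q_v$ then depends only on $v$. This gives $P_N\le|K|/|\mathcal C|+o_P(1)$. Now (F1) proves both claims. ∎

### 5.2. Good Nodes

For distinct $a,b\in K$, define the layers of the cell of $a$ by
$$V_r(a,b)=\{y\in K:\ d(a,y)=r<d(b,y)\}.$$
A geodesic from $a$ to a node of this cell stays in the cell.

**Lemma 3.** *For every $\epsilon>0$ there is $C$ such that the following holds with probability at least $1-\epsilon$, for large $n$. There is $K_0\subset K$ with $|K\setminus K_0|\le\epsilon n$ such that, for all distinct $a,b\in K_0$:*

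- *(G1) $|B_K(a,r)|\le Cc^r$ for all $r$, and $B_K(a,L/4)$ induces a tree.*
- *(G2) $|V_r(a,b)|\ge c^{r/2}/C$ for $1\le r\le L-C$, and $|V_{r^*}(a,b)|\ge n/C$ for some $r^*=r^*(a,b)\in[L-C,L]$.*
- *(G3) $\sum_{y\in K}\mu^{-1.5(d(a,y)-L)_+}\le Cn$.*

These conditions involve only the core, so we choose $K_0$ as a function of the core. Its nodes are called *good*. By (G3) and (F1), all distances in $\mathcal C$ are $O(\log n)$.

Call the source *regular* if $v$ is good and $|Q_v|\le1/\epsilon$. By (F1) and Cauchy–Schwarz, at most $O(\sqrt\epsilon)n$ sources are not regular, with a constant independent of $\epsilon$.

**Setting for the remaining proofs.** We fix the core, a good node $v$, its tree and a regular source in it. The other trees are independent Galton–Watson trees, as in Lemma 1. All estimates are uniform in the fixed data, and their constants may depend on $\epsilon$.

Suppose that an event holds whp in this setting. By Markov's inequality, its failure probabilities given $\tilde{\mathcal C}$, summed over regular sources, are $o_P(n)$. Lemma 1 transfers the resulting bound on $P_N$ or $P_N^+$ to $\mathcal C$. We may assume (F1)–(F3), because graphs that violate them can be left out of $\mathcal A$. At the end we let $\epsilon\to0$.

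We also fix one representative in each class. By Theorem 1, it suffices for Theorems 2 and 4 to identify $v$, or the class of $v^*$, whp in this setting. The estimator then outputs $v$, or the representative of the class.

### 5.3. Proof of Theorem 2

Let $T$ be the infection times of the diffusion started at $v$, with the same variables $E_{ij}$. Outside $Q_v$,
$$T^*(x)=T^*(v)+p^\delta T(x).$$
So outside $Q_v$ the snapshot is $\{T\le t\}$, where $t=(t_N-T^*(v))/p^\delta$.

Let $F$ be the distribution function of $\xi=\sum_{j\ge1}p^{-j}E_j$. It is continuous and strictly increasing on $[0,\infty)$, and $\mathbb Ee^\xi=\prod_{j\ge1}(1-p^{-j})^{-1}<\infty$. Following a geodesic gives
$$P\big(T(x)>zp^{d(v,x)}\big)=O(e^{-z}). \tag{2}$$

For an integer $R\ge L$, put
$$m_R=n\mu^{R-L},\qquad U_R=\{x\notin Q_v:T(x)>p^R\},\qquad \kappa(x)=1+2\log(1/\mu)\,(R-L-\delta(x))_+.$$

**Lemma 4.** *If $m_R\ge1$, then $\mathbb E\sum_{x\in U_R}\kappa(x)=O(m_R)$ and $\mathbb E\sum_{x\in\mathcal C}e^{-\kappa(x)}=O(m_R)$.*

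Let $R_-=\lfloor\frac16\log_c\omega\rfloor$, and let $R_+$ be the largest integer with $m_{R_+}\ge\sqrt\omega\log n$.

For distinct good $a,b$ and $R_-\le R\le R_+$, we define a set $\Pi_R(a,b)$ of *probes*. Put $r=R-\lceil\sqrt R\rceil$ if this is at most $L-C$, and $r=r^*(a,b)$ otherwise. Put $k=R-r$. From each tree $Q_y$ with $y\in V_r(a,b)$ and height at least $k$, select one node of depth $k$. Every probe is at distance $R$ from $a$ and at least $R+1$ from $b$.

For each good $a$, also fix a good node $b_a\ne a$.

**Lemma 5.** *Fix $\eta>0$. The following hold whp.*

*(i) For every $N$ in the range of Theorem 2, $p^{R_-+2}\le t\le p^{R_+}$.*

*(ii) Let $R_-\le R\le R_+$ and $t\le p^{R+2}$. Let $u\ne v$ be good, with $T(u)\le t$ or $u=b_v$. Then the fraction of $\Pi_R(v,u)$ with $T\le t$ is within $\eta$ of $F(tp^{-R})$. The corresponding fraction of $\Pi_R(u,v)$ is at most $F(tp^{-R-1})+\eta$.*

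Call $s\in[p^{R_-},p^{R_+}]$ *supported* for $(a,b)$ if the infected fraction of $\Pi_R(a,b)$ is at least $F(sp^{-R})$, where $R=\lfloor\log_ps\rfloor$. An empty set has fraction zero. Let $\hat t(a,b)$ be the supremum of the supported values, or zero if there are none. The estimator selects the infected good node $a$ with $\hat t(a,b)>\hat t(b,a)$ for every other infected good node $b$. There is at most one such node.

Choose $\eta$ smaller than both $F(z)-F(zp^{-1/4})$ and $F(zp^{1/4})-F(z)$ for all $z\in[1,p]$. Let $u$ be as in Lemma 5(ii). Every $s\ge tp^{-3/4}$ satisfies $t\le p^{\lfloor\log_ps\rfloor+2}$, so the lemma gives three facts:

- $s=tp^{-1/4}$ is supported for $(v,u)$;
- no $s\ge tp^{1/4}$ is supported for $(v,u)$;
- no $s\ge tp^{-3/4}$ is supported for $(u,v)$.

Consequently,
$$\hat t(u,v)\le tp^{-3/4}<tp^{-1/4}\le\hat t(v,u)\le tp^{1/4}.$$
The estimator therefore selects $v$.

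Now suppose that $t_N$ is known. We have $T^*(v)=O_P(1)$ and $t\to\infty$, so
$$\big|\log_p\big(t_N/\hat t(v,b_v)\big)-\delta\big|\le\tfrac14+o_P(1).$$
Rounding recovers $\delta$, and hence the class of the source. ∎

### 5.4. Proof of Theorem 3

We show that whp the snapshot belongs to a family of only $n^{o(1)}$ sets. Let $M=|\mathcal C|-N$. Let $R$ be the largest integer with $m:=m_R\ge(\log n)/\sqrt\omega$. Then $m\to\infty$, $m=o(\log n)$ and $M=o(m)$.

Put $k=R-r^*(v,b_v)$. Each $y\in V_{r^*}(v,b_v)$ independently has, with probability at least $\sigma_ke^{-p}$, a descendant of depth $k$ whose last edge alone takes time more than $p^R$ in the process $T$. By (G2), $|U_R|=\Omega(m)>M$ whp.

Thus $t_N>T^*(v)+p^{\delta+R}$. By that time $Q_v$ is fully infected whp, so $\mathcal C\setminus G_N\subset U_R$.

Put $m'=\sqrt{m\log n}$, and let $\mathcal S$ be the family of sets $S\subset\mathcal C$ with $\sum_{x\in S}\kappa(x)\le m'$. This family does not depend on the source. By Lemma 4 and Markov's inequality, whp $\mathcal C\setminus G_N\in\mathcal S$ and
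$$|\mathcal S|\le e^{m'}\prod_{x}\big(1+e^{-\kappa(x)}\big)\le e^{2m'}=n^{o(1)}. \tag{3}$$

It remains to control the information in $t_N$. Whp all $E_{ij}\le2\log n$. Then $T^*(x)=O(p^{d(v^*,x)}\log n)$ for all $x$, and $1\le t_N\le n^{C'}$ for a constant $C'$.

Let $\Lambda$ be the total infection rate just after the $(N-1)$th infection. Each of the $M+1$ remaining nodes has $T^*(x)\ge t_N$. Its incoming edges have rate at most $p^{1-d(v^*,x)}=O((\log n)/t_N)$. By (F2) it has $O(\log^2n)$ such edges, so $\Lambda t_N\le\log^5n$.

Let $\mathcal E$ be the event that these bounds on $t_N$ and $\Lambda t_N$ hold and that $\mathcal C\setminus G_N\in\mathcal S$. Given the earlier history, $t_N-t_{N-1}$ is exponential with rate $\Lambda$. For every source and every set $S$, it follows that
$$P(G_N=S,\ t_N\in d\tau,\ \mathcal E\mid G,v^*)\le(\log^5n)\,d\tau/\tau.$$
An estimator names one source for each pair $(S,\tau)$. Summing and integrating gives
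$$P(\hat v=v^*,\ \mathcal E\mid G)\le C'|\mathcal S|\log^6n/|\mathcal C|,$$
which is $n^{-1+o(1)}$ by (3). ∎

### 5.5. Proof of Theorem 4

The ratio $q_h=\lambda_{h+1}/\lambda_h$ increases to one, and $q_{h+1}-q_h=\Omega(h^{-2})$. We measure this ratio through an identity that holds whatever the infection times are. Fix $h_0\ge1$ with $q_{h_0}\ge3/4$.

Call $y\in K$ a *sensor* if $Q_y$ is the complete binary tree of height two. For its children $i=1,2$, define three indicators:

- $I_i$: the child is uninfected;
- $J_i$: the child is infected and its first leaf is not;
- $H_i$: the child is infected and neither of its leaves is.

For $q\in[0,1]$, put
$$\phi_i=I_i+(1-q)J_i,\qquad\chi_i=I_i+(1-2q)H_i,\qquad Z_y(q)=\phi_1\phi_2-\tfrac12(\chi_1+\chi_2).$$
Let $A_y$ indicate that at least two non-root nodes of $Q_y$ are infected and that $I_1+I_2+H_1+H_2+J_1J_2>0$.

At a fixed time $t$, condition on the graph and on the infection times of the core. The sensors other than $v$ are then independent. Write $h=d(v^*,y)$, $s_y=\lambda_h(t-T^*(y))_+$ and $\psi(s)=\min(s,1)^2e^{-s}$.

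**Lemma 6.** *We have $|Z_y(q)|\le2A_y$. For a sensor $y\ne v$, under this conditioning, $\mathbb EZ_y(q_h)=0$. If also $h\ge h_0$ and $q>q_h$, then*
$$\mathbb EZ_y(q)\ge\frac{q-q_h}{4e}\,\psi(s_y)\qquad\text{and}\qquad\mathbb EA_y=O(\psi(s_y)).$$

Call the multiples of $n^{-3}$ in $[0,n]$ *grid times*. Whp all infection times are polylogarithmic. Since the total rate is at most $2cn$, whp consecutive infections are more than $n^{-3}$ apart. Every snapshot therefore occurs at a grid time.

**Lemma 7.** *Whp the following holds for every good $u\ne v$ and every grid time at which between $n^\gamma$ and $(1-\gamma)|\mathcal C|$ nodes are infected. The sum of $\psi(s_y)$ over the sensors in $\bigcup_{r\ge h_0}V_r(v,u)$ is at least $\log^7n$.*

For $a,b\in\mathcal C$, let $\Gamma(a,b)$ be the set of sensors $y\notin\{\pi(a),\pi(b)\}$ with $h_0\le d(a,y)<d(b,y)$. Say that $a$ *refutes* $b$ if
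$$\sum_{y\in\Gamma(a,b)}Z_y(q_{d(b,y)})>\log n\,\Big(\log^2n+\sum_{y\in\Gamma(a,b)}A_y\Big)^{1/2}. \tag{4}$$
Among the nodes $b$ with $\pi(b)$ good that no node refutes, the estimator selects one of maximum depth $\delta(b)$.

Consider a pair $(a,b)$ that contains $v^*$, and put $\Sigma=\log^2n+\sum\mathbb EA_y$. By Bernstein's inequality, two estimates hold except with probability $e^{-\Omega(\log^2n)}$. The left side of (4) is within $\frac14\sqrt\Sigma\log n$ of its mean, and the bracket on the right lies in $[\Sigma/2,2\Sigma]$. By a union bound, whp they hold for all such pairs and all grid times.

If $b=v^*$, the mean is zero. Hence no node refutes $v^*$.

Now let $a=v^*$. Let $b$ lie in another class, with $\pi(b)$ good and $\delta(b)\ge\delta$. Take $u=\pi(b)$ if $\pi(b)\ne v$, and take any good $u\ne v$ otherwise. In both cases $\Gamma(a,b)$ contains all the sensors in Lemma 7. So $\Psi=\sum_{\Gamma(a,b)}\psi(s_y)\ge\log^7n$.

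All distances are $O(\log n)$. By Lemma 6, the mean of the left side of (4) is $\Omega(\Psi/\log^2n)$, while $\Sigma=O(\Psi)$. Since $\sqrt\Psi\gg\log^3n$, inequality (4) holds and $b$ is refuted.

Thus every deepest unrefuted candidate lies in the class of $v^*$. ∎

## 6. Numerical Results

The table evaluates the limits from (1). The simulations in [1] use $c=4$.

| $c$ | $1-\mu$ | $\beta(c)$ |
|---|---|---|
| 1.5 | 0.374 | 0.783 |
| 2 | 0.594 | 0.917 |
| 4 | 0.921 | 0.997 |

## 7. Discussion

Exponential decay is scale invariant. Moving the source deeper into its pendant tree only changes the unit of time, so the snapshot cannot reveal the depth. Power-law decay breaks this symmetry, which explains its advantage.

The results have limits. We do not treat the window with $\Theta(\log n)$ uninfected nodes, or power-law decay outside the range of Theorem 4. The rates are assumed known, and we give no convergence rates. Our rates depend on graph distance. The hop counter also described in [1] agrees with this on trees, but defines a different process on graphs with cycles.

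## 8. Conclusions

On the giant component of a sparse ER graph, no non-increasing profile raises the limiting detection probability above $\beta(c)$. In the stated ranges of $N$, exponential decay attains this bound with the elapsed time, and power-law decay attains it without. Under exponential decay, detection becomes impossible as the number of uninfected nodes falls through order $\log n$.

## Appendix A. Proof of Lemmas

### A.1. Proof of Lemma 2

The size of $\mathcal C$ and the number of edges are classical [14]. The rest of (F1) follows from Lemma 1 and the law of large numbers. Indeed, the tree sizes have mean $1/(1-\mu)$ and exponential tails, and a tree contains $\sum_k\sigma_k$ classes on average.

For (F2), the sphere sizes $S_j$ around a fixed node satisfy
$$\mathbb E\big[e^{sS_{j+1}}\mid\text{past}\big]\le\exp\big(c(e^s-1)S_j\big).$$
Iterate from $s=\eta c^{-j}$, using $e^s-1\le s(1+s)$ for $s\le1$. For a small constant $\eta$, this gives $\mathbb Ee^{\eta S_j/c^j}\le e^{2\eta}$. A union bound gives $S_j=O(c^j\log n)$ for all nodes and all $j\le n$.

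For (F3), we use the following result of [11]. For every $\eta>0$ there is $\eta'>0$ such that, whp, every partition of $\mathcal C$ into two parts of size at least $\eta n$ has at least $\eta'n$ crossing edges. The edge boundaries of successive neighborhoods of a set are disjoint. As there are at most $cn$ edges, $j(\eta)=\lceil c/\eta'\rceil+1$ suffices. ∎

### A.2. Proof of Lemma 3

**Step 1: small radii.** Let $r_0=\lceil10\log_c\log n\rceil$. We claim that a fixed node $a$ satisfies the following with probability arbitrarily close to one, if $C_0$ and then $n$ are large.

- (a) $|B(a,r)|\le C_0c^r$ for all $r$, and $B(a,L/4)$ induces a tree.
- (b) If $a\in K$, then at least two branches at $a$ each contain at least $c^r/C_0$ core nodes at distance $r$, for every $1\le r\le r_0$.

The volume bound follows from the maximal inequality for the supermartingale $S_r/c^r$. The ball $B(a,L/4)$ has size $O_P(n^{1/4})$, so whp it can be coupled exactly with the first generations of a Poisson($c$) Galton–Watson tree. This proves (a).

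Call a node of that tree *immortal* if it has infinitely many descendants. If $a\in K$, two of its branches reach depth $\lfloor L/4\rfloor$, and whp both are immortal. The immortal nodes form a Galton–Watson tree with mean $c$. Each has at least one child, and exactly one with probability $\mu$. The Kesten–Stigum theorem gives the count in (b) for immortal nodes.

It remains to show that, when $a\in K$, these nodes lie in $K$. Put $j=\lceil3\log_2\log n\rceil$. An immortal node has at least $2^j$ descendants within $L/5$ generations unless one of at most $2^j$ waiting times for a branching exceeds $L/(5j)$. That has probability at most $2^j\mu^{L/(5j)-1}$.

The expected number of nodes up to depth $r_0$ is $O(\log^{10}n)$. So whp every immortal one has more than $\log^2n$ descendants in the ball. By (F1), such a node cannot lie outside $K$. This proves (b).

Let $K_1$ be the set of core nodes satisfying (a) and (b). By Markov's inequality, for large $C_0$ we have $|K\setminus K_1|\le\epsilon n/2$ with probability at least $1-\epsilon/3$. We may assume that $\epsilon$ is small, so that $|K_1|\ge2$.

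**Step 2: growth of cells.** For any distinct nodes $a,b$ of $G$, put
$$X_r=\{x:d(a,x)=r<d(b,x)\},\qquad W_r=B(a,r)\cup B(b,r),\qquad Y_r=W_r\setminus W_{r-1}.$$
The set $X_{r+1}$ consists of the nodes outside $W_r$ that have a neighbor in $X_r$ and none in $Y_r\setminus X_r$.

Condition on the edges meeting $W_{r-1}$. Then $|X_{r+1}|$ is binomial, with mean between $c|X_r|(1-2c|W_r|/n)$ and $c|X_r|$. By Chernoff's bound, whp for all $a,b,r$ with $X_r\neq\emptyset$,
$$|X_{r+1}|\ge c|X_r|\Big(1-\frac{2c|W_r|}{n}-\frac{\log n}{\sqrt{|X_r|}}\Big). \tag{A1}$$

Let $a,b\in K_1$ and $1\le r\le r_0$. If $d(b,y)\le d(a,y)=r$, then the geodesic from $b$ to $y$ lies in the tree $B(a,2r_0)$, so $b$ and $y$ are in the same branch at $a$. At least one of the two branches in (b) is therefore unaffected by $b$. Thus $|V_r(a,b)|\ge c^r/C_0$ for $r\le r_0$.

By (a), $|W_r|\le2C_0c^r$. Choose a constant $j_0$ with $\sum_{r\le L-j_0}4cC_0c^r/n\le1/4$. Induction in (A1), starting from $|X_{r_0}|\ge(\log^{10}n)/C_0$, gives
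$$|X_r|\ge c^r/(2C_0)\qquad(r_0\le r\le L-j_0).$$

In particular $|X_{L-j_0}|=\Omega(n)$. The images of these nodes under $\pi$ lie in $\bigcup_{r\le L}V_r(a,b)$. By (F1) and Cauchy–Schwarz, there are $\Omega(n)$ distinct images. By (a), at least half of them are at distance $L-O(1)$ from $a$. The pigeonhole principle gives $r^*$.

For $r_0\le r\le r^*$, every node of $V_{r^*}(a,b)$ is within distance $L-r$ of a node of $V_r(a,b)$. So (F2) gives $|V_r(a,b)|=\Omega(c^r/\log^2n)=\Omega(c^{r/2})$. This proves (G1) and (G2) on $K_1$.

**Step 3: large radii.** By Step 2, (F1) and (F3), there is a constant $j_1$ such that every $a\in K_1$ satisfies
$$n':=n-|B(a,L+j_1)|\le\mu^{0.9}n/c.$$
Fix $a$, reveal this ball, and suppose that the inequality holds. The graph $G'$ on the other nodes is a subcritical $G(n',c/n)$.

Let $y\in K$ be at distance $L+j_1+j$ from $a$, with $j\ge1$. Two non-backtracking walks of length $j-1$ in $K$, leaving $y$ by different edges, stay in $G'$. If the component of $y$ in $G'$ is a tree, then $y$ is the midpoint of a path with $2j-2$ edges in $G'$.

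The expected number of such paths is at most $n\mu^{1.8(j-1)}$. Their expected contribution to (G3), summed over $j$, is $O(n)$.

The number $J$ of nodes in components of $G'$ that contain a cycle has bounded mean [14]. Those connected to $a$ are within distance $J$ of the ball, so they contribute at most $J\mu^{-1.5(j_1+J)}=O_P(1)$. The ball itself contributes $O(n)$.

By Markov's inequality, for large $C$ and with probability at least $1-\epsilon/3$, (G3) fails for at most $\epsilon n/2$ nodes of $K_1$. Removing them gives $K_0$. ∎

### A.3. Proof of Lemma 4

A tree has on average $\mu^j$ nodes of depth $j$. For such a node in $Q_y$ with $y\ne v$, put $i=R-d(v,y)-j$. By (2), it lies in $U_R$ with probability $O(e^{-p^i})$. Moreover,
$$\mu^j=\mu^{R-L}\mu^{L-d(v,y)}\mu^{-i},\qquad\kappa=O\big((1+i_+)(1+(d(v,y)-L)_+)\big).$$
The series $\sum_{i\in\mathbb Z}(1+i_+)\mu^{-i}e^{-p^i}$ converges. Summing over $y$ with (G3) gives the first claim.

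The second expectation is at most $1/\epsilon+n\sum_{j\ge0}\mu^j\mu^{2(R-L-j)_+}=O(m_R)$. ∎

### A.4. Proof of Lemma 5

Let $\mathcal U_R=B_K(v,3R)$ if $3R\le L/4$, and $\mathcal U_R=K$ otherwise. In both cases $|\mathcal U_R|=O(c^{12R})$.

We first show that whp, for all $R\ge R_-$, every core node with $T\le p^{R+2}$ lies in $\mathcal U_R$. Suppose that $3R\le L/4$. The first core node infected at distance $3R$ is reached along its unique path in the ball. Each of the last $R$ edges takes time at most $p^{R+2}$ with probability at most $p^{2-R}$. By (G1), the total failure probability is at most
$$\sum_{R\ge R_-}Cc^{3R}p^{-R(R-2)}=o(1).$$

The trees rooted in $\mathcal U_{R_-}$ have expected total size $O(\sqrt\omega)$. By Lemma 4, $|U_{R_+}|=O_P(\sqrt\omega\log n)$. These two bounds prove (i).

For (ii), note that $k\ge\sqrt R-C$ and $r\ge R_-/2$. The number of probes is binomial with mean $\sigma_k|V_r|$. By (G2), this mean is at least $c^{R/2-O(\sqrt R)}$ for the first choice of $r$, and $\Omega(\sqrt\omega\log n)$ for the second. Since $R_+=O(\log n)$, it is at least $a_nR$ for some $a_n\to\infty$, uniformly in $R$.

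For a probe $x$, let $\xi_x=\sum_{j=1}^kp^{-j}E_j$, where $E_j$ belongs to the $j$th edge above $x$. Within one probe set these variables are independent and identically distributed. Their distribution function tends uniformly to $F$.

Apply the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities to $\Pi_R(v,u)$ and $\Pi_R(u,v)$, for all good $u\in\mathcal U_R\cup\{b_v\}$ other than $v$. All the empirical distribution functions are uniformly within $\eta/2$ of $F$, except with probability
$$\sum_{R\ge R_-}O(c^{12R})e^{-\Omega(a_nR)}=o(1).$$

By (2) and (G1), whp $T(y)\le r^2p^r$ for every core node $y$ at every distance $r\ge R_-/2$ from $v$. For $x\in\Pi_R(v,u)$, it follows that
$$0\le T(x)/p^R-\xi_x\le R^2p^{C-\sqrt R}=o(1).$$
For $x\in\Pi_R(u,v)$, we have $T(x)\ge p^{R+1}\xi_x$. Uniform continuity of $F$ gives (ii). ∎

### A.5. Proof of Lemma 6

We have $\phi_i\in[0,1]$ and $\chi_i\in[-1,1]$, so $|Z_y|\le2$. If no child is infected, then $\phi_1\phi_2=\frac12(\chi_1+\chi_2)=1$. If exactly one non-root node is infected, both terms equal $1-q$. If $I_1+I_2+H_1+H_2+J_1J_2=0$, both vanish. This proves the first claim.

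Write $\theta=q_h$, $s=s_y$, and
$$g_j=\int_0^se^{-\tau}e^{-j\theta(s-\tau)}\,d\tau.$$
Then $\mathbb EI_i=e^{-s}$, $\mathbb EJ_i=g_1$ and $\mathbb EH_i=g_2$. Also $e^{-s}+(1-j\theta)g_j=e^{-j\theta s}$.

For $q=\theta+\Delta$, independence of the two branches gives
$$\mathbb EZ_y(q)=(e^{-\theta s}-\Delta g_1)^2-(e^{-2\theta s}-2\Delta g_2)=2\Delta(g_2-e^{-\theta s}g_1)+\Delta^2g_1^2.$$
This vanishes at $\Delta=0$. Further,
$$g_2-e^{-\theta s}g_1=\int_0^se^{-\tau}e^{-2\theta(s-\tau)}(1-e^{-\theta\tau})\,d\tau.$$
Suppose that $\theta\in[3/4,1]$, and put $\bar s=\min(s,1)$. On $[s-\bar s/2,s]$, the three factors are at least $e^{-s}$, $e^{-1}$ and $\bar s/4$. So the integral is at least $\psi(s)/(8e)$.

For $s\le1$, two infections require two of six clocks, each of rate at most one, to be at most $s$. Hence $\mathbb EA_y\le15s^2$. For $s\ge1$, use $g_1^2\le g_2\le2e^{-s}$ to get $\mathbb EA_y\le2e^{-s}+2g_2+g_1^2\le8e^{-s}$. ∎

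### A.6. Proof of Lemma 7

Put $\ell=\log^\alpha n$ and $w=\sqrt{\log n}$. All rates on $\mathcal C$ satisfy $1/\lambda_h\le C_1\ell$ for a constant $C_1$. For a time $t$, let $t'=t-\ell\log^{2/3}n$.

Call $t$ *proper* if $t'\ge\eta\ell\log n$ and at most $n/(4C)$ core nodes are infected by time $t'$. Here $\eta$ is a small constant. This property does not depend on the trees other than $Q_v$.

**Whp every time in the stated range is proper.** Let $r=\lfloor\gamma L/4\rfloor$. The trees rooted in $B_K(v,r)$ contain fewer than $n^\gamma$ nodes. So some core node at distance $r$ is infected by time $t$.

The last $j=\lfloor r/2\rfloor$ edges of the unique path to such a node have mean passage time $\Omega(\ell)$. A sum of $j$ standard exponentials is at most $\eta_1j$ with probability at most $(e\eta_1)^j$. For small $\eta_1$, a union bound over $Cc^r$ paths gives $t=\Omega(\ell\log n)$. This is the first condition, for small $\eta$.

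Suppose that the second condition fails. By (F3), all but $\gamma|\mathcal C|/2$ nodes are within a constant distance $j_2$ of the set infected at time $t'$. Only $O_P(ne^{-w})$ edges have $E_{ij}>w$. By (F2), only $o(n)$ nodes are within distance $j_2$ of these edges. Hence more than $(1-\gamma)|\mathcal C|$ nodes are infected by time $t'+j_2C_1\ell w<t$, a contradiction.

**Proper times have many recent infections.** Fix a geodesic from $v$ to every core node, and put $r_1=\lceil\eta\log n/(2C_1)\rceil$. For small $\eta$ we have $r_1<L-C$.

Call a core node at distance between $L-C$ and $L$ from $v$ *smooth* if two conditions hold. All edges on its geodesic have $E_{ij}\le w$, and the geodesic's node at distance $r_1$ is infected by time $\eta\ell\log n$. Each such node is smooth with probability $1-o(1)$. So whp only $o(n)$ of them are not smooth.

Let $t$ be proper and let $u\ne v$ be good. By (G2), at least $n/(2C)$ smooth nodes of $V_{r^*}(v,u)$ are uninfected at time $t'$. On the geodesic to each, take the last node $y$ with $T^*(y)\le t'$. It lies in $\bigcup_{r\ge r_1}V_r(v,u)$, and $T^*(y)\ge t'-C_1\ell w$.

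By (F2), one node $y$ arises from at most $c^{L-r_1}\log^2n$ geodesics. There are therefore $n^{\Omega(1)}$ distinct nodes $y$. Each has $\lambda_{d(v^*,y)}=\Theta(1/\ell)$, so $s_y=\Theta(\log^{2/3}n)$ and $\psi(s_y)=n^{-o(1)}$.

Given the infection times of the core, these nodes are independently sensors with a fixed positive probability. Chernoff's bound, with a union bound over $u$ and the grid times, shows that whp a constant fraction of them are sensors in every case. The sum is then $n^{\Omega(1)}\ge\log^7n$. ∎
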